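\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\Res}{Res}

\title{Stable orderings for the table of divided differences and the Bj\"orck--Pereyra algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of the classical table of divided differences depends on the order of the nodes. We study what reordering can achieve for $n+1$ distinct real nodes, in the standard model of floating point arithmetic with unit roundoff $u$. Relative to the data, some ordering gives a backward error $O(n^7Ru)$ whenever this quantity is small, where $R$ is the interval length divided by the least spacing. The exponent of $R$ cannot be lowered, and already for five nodes no ordering gives a bound independent of $R$. Relative to the monomial coefficients this obstruction disappears. We give an ordering, computable in $O(n\log n)$ operations, for which the unmodified Bj\"orck--Pereyra algorithm solves every real Vandermonde system with columnwise backward error $O(n^5u)$, provided that $n^5u$ is small. For equidistant nodes on any interval, and for nodes symmetric about the origin, a central ordering gives the same bound componentwise. With the Leja ordering, the backward error allowed by the model can be exponentially large.
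\end{abstract}

\section{Introduction}
\label{intro}
The coefficients of the Newton interpolation formula solve a triangular system whose matrix $L$ is the collocation matrix of the Newton basis. In order to understand how errors propagate in their computation, Carnicer, Khiar and Pe\~na \cite{CKPlength} studied $L$ at equidistant nodes in increasing order. They proved that the Skeel condition number of $L^{-1}$ is $3^n$ and that the usual condition number attains this growth rate on intervals of length 3. No scaling of the basis can do better, and so any further gain must come from the order of the nodes. The conditioning under several orderings is analyzed in \cite{Reichel,CKPLagrange,CKPcentral}.

The coefficients, however, are not usually obtained by substitution in that system. They are obtained from the table of divided differences, which passes through every block $x_s,\dots,x_t$ of consecutive nodes and not only through the initial blocks. The table is also the first half of the Bj\"orck--Pereyra algorithm \cite{BP}, which solves a Vandermonde system with $O(n^2)$ operations and $O(n)$ storage. In this paper we ask whether the nodes can always be ordered so that these two algorithms, as they stand, are backward stable. For real nodes, the answer is negative for the first and positive for the second.

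The known favorable bounds rely on sign patterns. For monotone nodes, each computed divided difference is exact for slightly perturbed data, but the perturbation changes from one coefficient to another. For other orderings, the corresponding bound of \cite{SKW} grows exponentially. Higham \cite{Higham87,Higham90} proved that the Bj\"orck--Pereyra algorithm is very accurate and has a small componentwise residual if the nodes are nonnegative and increasing. For general nodes he proposed the ordering given by partial pivoting, which is essentially the Leja ordering of \cite{Reichel} (see Sections 5.3 and 22.3 of \cite{HighamBook}). His general bounds multiply the absolute values of $2n$ factors, and so they lose all cancellation. We know of no earlier bound, polynomial in $n$, for the backward error of this algorithm at arbitrary nodes of both signs. A small backward error is the property required of the solver in the theory of interpolation in the monomial basis of Shen and Serkh \cite{ShenSerkh}.

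In Section \ref{sec:2} we describe the rounding model and derive an exact formula for the propagation of errors in the table. In Section \ref{sec:3} the backward error of the table is bounded in terms of the Skeel condition number and the mesh ratio $R$. We show there that the linear dependence on $R$ is essentially unavoidable, whatever the ordering. Section \ref{sec:4} introduces balanced orderings and proves an inequality for residues that retains the cancellation between nodes of opposite signs. Section \ref{sec:5} contains the main result, Theorem \ref{main}: if $n^5u$ is small, the Bj\"orck--Pereyra algorithm in balanced order is columnwise backward stable for all distinct real nodes, however clustered. For equidistant or symmetric nodes in central order, it is componentwise backward stable. We end by showing that the Leja ordering does not have the first property.

\section{Notations and propagation of errors in the table}
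\label{sec:2}
Throughout the paper, $n\ge1$, $N:=n+1$, and $x_0,\dots,x_n$ are distinct real nodes with data ${\bf f}=(f_0,\dots,f_n)^T$. We write
$$
\omega_{s,t}(x):=\prod_{s\le i<t}(x-x_i),\qquad
d_{s,t}f:=[x_s,\dots,x_t]f=\sum_{i=s}^t\frac{f(x_i)}{\omega_{s,t+1}'(x_i)},
$$
so that $\omega_k:=\omega_{0,k}$ is the monic Newton basis and $d_k:=d_{0,k}$ are its dual functionals. The norm of $d_{s,t}$ is $\|d_{s,t}\|:=\sum_{i=s}^t|\omega_{s,t+1}'(x_i)|^{-1}$. The collocation matrices of the Newton basis and of the monomial basis are
$$
L:=(\omega_k(x_i))_{0\le i,k\le n},\qquad V:=(x_i^k)_{0\le i,k\le n}.
$$

The \emph{table of divided differences} solves $L{\bf c}={\bf f}$ by
\begin{equation}\label{table}
f_{s,s}:=f_s,\qquad f_{s,t}:=\frac{f_{s+1,t}-f_{s,t-1}}{x_t-x_s}\quad(s<t),\qquad c_k:=f_{0,k}.
\end{equation}
The \emph{Bj\"orck--Pereyra algorithm} solves $V{\bf a}={\bf f}$ by (\ref{table}) followed by
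\begin{equation}\label{horner}
q_{n+1}:=0,\qquad q_k:=(c_k+xq_{k+1})-x_kq_{k+1},\quad k=n,\dots,0.
\end{equation}
The polynomials $q_k$ are stored by their monomial coefficients, and ${\bf a}$ is the vector of coefficients of $q_0$.

We use the standard model of floating point arithmetic (Section 2.2 of \cite{HighamBook}): each operation has an arbitrary relative error of modulus at most $u$, and there is no overflow or underflow. All our upper and lower bounds refer to this model. Let $\gamma:=3u/(1-3u)$ and denote computed quantities with a hat. Then
\begin{equation}\label{model}
(x_t-x_s)\hat f_{s,t}=(1+\theta)\hat f_{s+1,t}-(1+\theta')\hat f_{s,t-1},\qquad|\theta|,|\theta'|\le\gamma,
\end{equation}
where $\theta,\theta'$ depend on $s,t$. In the same way, each of the two terms that form a coefficient in (\ref{horner}) is multiplied by a factor $1+\theta$ with $|\theta|\le\gamma$. By a \emph{run} we mean the recurrences with any such choice of the factors. Once the factors are fixed, the output is a linear function $\hat{\bf a}=\hat F{\bf f}$ of the data.

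\begin{remark}\label{transposed}
The algorithm of \cite{BP} for $V^T{\bf w}={\bf b}$ applies the transposes of the steps (\ref{table}) and (\ref{horner}) in reverse order. Again at most three rounding errors are attached to each term. Hence it returns $\hat{\bf w}=\hat F^T{\bf b}$, where $\hat F$ is the matrix of some run.
\end{remark}

The local errors of the table are
$$
\varepsilon_{j,k}:=\hat f_{j,k}-\hat f_{j-1,k-1}-(x_k-x_{j-1})\hat f_{j-1,k},\qquad1\le j\le k\le n,
$$
and (\ref{model}) gives
\begin{equation}\label{local}
|\varepsilon_{j,k}|\le\gamma\big(|\hat f_{j,k}|+|\hat f_{j-1,k-1}|\big).
\end{equation}
With each row of the computed table we associate the polynomial $p_s:=\sum_{k=s}^n\hat f_{s,k}\,\omega_{s,k}$. Thus $p_0$ is the computed Newton formula, $d_{s,t}p_s=\hat f_{s,t}$ and, in particular, $p_m(x_m)=f_m$.

\begin{lemma}\label{propagation}
For $s\le m$ and $s\le t$ we have, respectively,
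\begin{align}
p_s(x_m)&=p_0(x_m)+\sum_{j=1}^s\sum_{k=j}^m\varepsilon_{j,k}\,\omega_{j,k}(x_m),\label{values}\\
\hat f_{s,t}&=d_{s,t}p_0+\sum_{j=1}^s\sum_{k=j}^t\varepsilon_{j,k}\,d_{s,t}\omega_{j,k}.\label{entries}
\end{align}
\end{lemma}
\begin{proof}
Substituting $\omega_{j-1,k}=\omega_{j,k+1}+(x_k-x_{j-1})\omega_{j,k}$, $k\ge j$, in $p_{j-1}$, we obtain
$$
p_j-p_{j-1}=\sum_{k=j}^n\varepsilon_{j,k}\,\omega_{j,k}-\hat f_{j-1,n}\,\omega_{j,n+1}.
$$
We add these identities for $j=1,\dots,s$. Both formulae follow because $\omega_{j,k}(x_i)=0$ for $j\le i<k$.
\end{proof}

In particular, suppose that the only rounding error is a factor $1+u$ in the entry $\hat f_{s,t}$, $s<t$. Then the only local error is $\varepsilon_{s+1,t}=-u(x_t-x_s)d_{s,t}f$, and
\begin{equation}\label{single}
|f_m-p_0(x_m)|=u\,|x_t-x_s|\,|d_{s,t}f|\,|\omega_{s+1,t}(x_m)|,\qquad m\ge t.
\end{equation}

\section{Conditioning of the collocation matrix and stability of the table}
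\label{sec:3}
In this section the residual $L\hat{\bf c}-{\bf f}$ is compared with the data. Let $\ell$ be the length of the smallest interval containing the nodes, $h$ the least distance between two nodes and $R:=\ell/h$ the \emph{mesh ratio}. We define
$$
M_k:=\max_i|\omega_k(x_i)|,\qquad\chi:=\max_{0\le k\le n}M_k\|d_k\|.
$$
The Skeel condition number of $L^{-1}$ is
$$
\Cond(L^{-1})=\|\,|L|\,|L^{-1}|\,\|_\infty=\max_i\sum_{k=0}^n|\omega_k(x_i)|\,\|d_k\|,
$$
and so $\chi\le\Cond(L^{-1})\le N\chi$. Although $\chi$ involves only initial blocks of nodes, together with $R$ it controls the whole table.

\begin{theorem}\label{upper}
If $\epsilon:=N^2\chi^2R\gamma<1$, then every run of (\ref{table}) satisfies
$$
\|L\hat{\bf c}-{\bf f}\|_\infty\le\frac{\epsilon}{1-\epsilon}\,\|{\bf f}\|_\infty.
$$
\end{theorem}
\begin{proof}
Since $\omega_{t+1}'(x_i)=\omega_s(x_i)\,\omega_{s,t+1}'(x_i)$ for $s\le i\le t$, we have $\|d_{s,t}\|\le M_s\|d_t\|$. Let $1\le j\le k\le m$. The partial fraction expansion of $1/\omega_j$ shows that $1/|\omega_j(x_m)|\le\|d_{j-1}\|/h$, and therefore $|\omega_{j,k}(x_m)|\le M_k\|d_{j-1}\|/h$. Using $M_i\le\ell M_{i-1}$, we get
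\begin{align*}
\|d_{j,k}\|\,|\omega_{j,k}(x_m)|&\le M_j\|d_{j-1}\|\,M_k\|d_k\|/h\le\chi^2R,\\
\|d_{j-1,k-1}\|\,|\omega_{j,k}(x_m)|&\le M_{j-1}\|d_{j-1}\|\,M_k\|d_{k-1}\|/h\le\chi^2R.
\end{align*}
Let $Z:=\max_{s\le m}|p_s(x_m)|$, so that $|\hat f_{s,t}|\le\|d_{s,t}\|Z$. By (\ref{local}), each term of the double sum in (\ref{values}) has modulus at most $2\chi^2R\gamma Z$, and there are fewer than $N^2/2$ terms. As $f_m=p_m(x_m)$, it follows that $|p_s(x_m)-f_m|\le\epsilon Z$ for all $s\le m$. Hence $Z\le\|{\bf f}\|_\infty/(1-\epsilon)$, and the case $s=0$ gives the result.
\end{proof}

Conversely, (\ref{single}) with $s=0$ shows that one rounding error can produce a residual of at least $u\chi\|{\bf f}\|_\infty/R$. So, if $R$ grows polynomially with $n$, the amplification of errors in the table is polynomial if and only if $\Cond(L^{-1})$ is.

The next auxiliary result provides orderings with small $\chi$, by arguments that are not new. Part (i) is an application of a theorem of Lyons; compare the existence of row permutations with polynomial growth in Gaussian elimination \cite{ShahUrschel}. The proof of (ii) is a short form of the argument of Andrievskii and Nazarov \cite{AN}, and a better exponent of $R$ is obtained by Pouchol \cite{Pouchol}. Recall that the nodes are in \emph{Leja order} if $|x_0|$ is maximal and $|\omega_k(x_k)|=M_k$ for all $k$.

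\begin{proposition}\label{orderings}
(i) Every set of nodes has an ordering with $\chi\le N^{5/2}$.

(ii) In Leja order, $\chi\le4NR$.
\end{proposition}
\begin{proof}
(i) Let $\Delta(S)$ be the Vandermonde determinant of a subset $S$ of the nodes and $W_k:=\sum_{|S|=k}\Delta(S)^2$. The probability $\Delta(S)^2/W_k$ on subsets with $k$ elements is the determinantal measure of the space of polynomials of degree less than $k$, regarded as a subspace of $\mathbb R^N$. By Theorem 6.2 of \cite{Lyons}, the determinantal measure of a subspace is stochastically dominated by that of any larger subspace. By Strassen's theorem \cite{Strassen}, two such measures can be coupled so that the first set is contained in the second. Joining these couplings, we obtain a random ordering in which $\{x_0,\dots,x_{k-1}\}$ has the above distribution for every $k$. Since $\Delta(S\cup\{x\})^2=\Delta(S)^2\prod_{y\in S}(x-y)^2$,
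$$
\mathbb E\sum_{i=0}^n\omega_k(x_i)^2=(k+1)\frac{W_{k+1}}{W_k},\qquad
\mathbb E\sum_{i=0}^k\frac1{\omega_{k+1}'(x_i)^2}=(N-k)\frac{W_k}{W_{k+1}}.
$$
The Cauchy--Schwarz inequality gives $\mathbb E(M_k\|d_k\|)\le(k+1)\sqrt{N-k}\le N^{3/2}$. Adding over $k$, we find $\mathbb E\chi\le N^{5/2}$.

(ii) It suffices to prove that $|\omega_k(x_k)/\omega_{k+1}'(x_j)|\le4R$ for $j<k$. We translate the nodes so that $x_j=0$. For $j<r\le k$, let $v_r^\pm$ be the largest of $0$ and the numbers $\pm1/x_i$, $r\le i\le k$. Put $v_r:=v_r^++v_r^-$ and
$$
G_r(x):=\frac{|\omega_r(x)|}{|\omega_r'(0)|},\qquad H_r:=G_r(1/v_r^+)^{v_r^+/v_r}\,G_r(-1/v_r^-)^{v_r^-/v_r},
$$
where a factor with exponent zero is omitted. Let $r<k$ and suppose, by symmetry, that $w:=1/x_r>0$. We substitute $G_{r+1}(x)=|1-wx|\,G_r(x)$ in $H_{r+1}$. By the inequality of the arithmetic and geometric means, the factors $|1-wx|$ contribute at most
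$$
\frac{|v_{r+1}^+-w|+v_{r+1}^-+w}{v_{r+1}}=\frac{2v_r}{v_{r+1}}-1\le\frac{v_r^2}{v_{r+1}^2}.
$$
The factors $G_r$ contribute at most $H_r$. Indeed, either the points and weights are those of $H_r$, or $H_r$ is obtained by moving weight to $x_r$, the node where $G_r$ is largest. Hence $H_kv_k^2\le H_{j+1}v_{j+1}^2$. Finally, $G_{j+1}(x)\le|x|$ at the nodes, so that $H_{j+1}\le2/v_{j+1}$. Since $v_k=1/|x_k|$ and $v_{j+1}\le2/h$, the quotient to be bounded is $H_k/|x_k|\le4|x_k|/h\le4R$.
\end{proof}

In Theorem \ref{upper} we thus have $\epsilon\le N^7R\gamma$ for a suitable ordering and $\epsilon\le16N^4R^3\gamma$ for the Leja ordering. At equidistant nodes $R=n$, and the Leja ordering gives $\epsilon\le16N^7\gamma$ on every interval.

The bound in Proposition \ref{orderings} (i) does not depend on $R$, and one could expect the same for the table. The following result shows that this is false and that $R$ cannot be replaced by any lower power.

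\begin{theorem}\label{lower}
Let $n\ge4$ be even. There exist sets of $n+1$ nodes, with arbitrarily large $R$, such that for every ordering there are data ${\bf f}\ne0$ and a run with a single rounding error satisfying
$$
\|L\hat{\bf c}-{\bf f}\|_\infty\ge n^{-n/2}R^{1-2/n}\,u\,\|{\bf f}\|_\infty.
$$
\end{theorem}
\begin{proof}
Let $n=2q+2$, $0<\eta\le1/(2n)$ and $h:=\eta^{1+1/q}$. We take the union of
$$
A:=\{i\eta:0\le i\le q+1\},\qquad B:=\{1-ih:0\le i\le q\}.
$$
Then $R=1/h$, $1/\eta=R^{1-2/n}$, and the distance between $A$ and $B$ is at least $1/2$. Let the data be $1$ at $x_s$ and $0$ elsewhere. By (\ref{single}) with $m=t$, an error in $\hat f_{s,t}$ produces the residual $uP$, where
$$
P:=\prod_{s<i<t}\frac{|x_t-x_i|}{|x_s-x_i|}.
$$
If three consecutive nodes belong to $A$, $A$, $B$, in this order, we take them as $x_s,x_{s+1},x_t$ and obtain $P\ge1/(n\eta)$.

Otherwise, at most one node of $A$ precedes the first node of $B$, and at most one appears between two successive nodes of $B$. Since $|A|>|B|$, the last node of $B$ is followed by a node of $A$. Let this be $x_t$ and let $x_s$ be the first node of $B$. Then $P$ has $q$ factors with $x_i\in B$, each at least $1/(nh)$, and at most $q$ factors with $x_i\in A$, each at least $\eta$. So $P\ge(\eta/(nh))^q=n^{-q}/\eta$.
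\end{proof}

For instance, each of the 120 orderings of $0,\eta,2\eta,1-\eta^2,1$ can amplify one rounding error by a factor of at least $1/(4\eta)$.

\section{Balanced orderings}
\label{sec:4}
In a Vandermonde system the residual is compared with the computed monomial coefficients. In order to obtain bounds free of $R$, we must estimate the numbers $d_{s,t}\omega_{j,k}$ in (\ref{entries}) without using distances between nodes. For polynomials $\alpha,\beta$, let $\Res(\beta/\alpha)$ be the sum of the residues of $\beta/\alpha$ at the zeros of $\alpha$. Thus $d_{s,t}\beta=\Res(\beta/\omega_{s,t+1})$. The constant in the following inequality depends neither on the degrees nor on the multiplicities.

\begin{lemma}\label{residue}
Let $-1<a\le0\le b<1$. Suppose that all the zeros of $\beta$ lie in $[a,b]$ and that all the zeros of $\alpha$ lie in $(-1,a]\cup[b,1)$. Then
$$
\Big|\Res\frac\beta\alpha\Big|\le2\max_{\sigma=\pm1}\Big|\frac{\beta(\sigma)}{\alpha(\sigma)}\Big|.
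$$
If all the zeros of $\alpha$ lie in $[b,1)$ (resp., in $(-1,a]$), only the term $\sigma=1$ (resp., $\sigma=-1$) is needed.
\end{lemma}
\begin{proof}
On the circle $|z-b|=1-b$ we have $|z-x|\le1-x$ for $x\le b$ and $|z-x|\ge1-x$ for $b\le x<1$. Integration over this circle proves the last assertion for $[b,1)$, and the other case is symmetric.

In the general case we may assume that $a<0<b$, because both sides depend continuously on the zeros of $\alpha$. Let $g(x):=\log((1+x)/(1-x))$, choose $\lambda\in(0,1)$ with $\lambda g(a)+(1-\lambda)g(b)=0$, and define
$$
U(z):=\lambda\log\frac{|z-a|}{1-a}+(1-\lambda)\log\frac{|z-b|}{1-b},\qquad z\in\mathbb C.
$$
Then $U(1)=U(-1)=0$. As $U$ is strictly monotone on $[-1,a]$ and on $[b,1]$, the bounded open set $\{U<0\}$ contains the zeros of $\alpha$. Its boundary $\Gamma$ consists of finitely many analytic arcs on which $U=0$, and
$$
\Res\frac\beta\alpha=\frac1{2\pi i}\int_\Gamma\frac{\beta(z)}{\alpha(z)}\,dz.
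$$

Let $z\in\Gamma$, $z\ne\pm1$. By the choice of $\lambda$, there is a real number $\kappa$ such that
$$
\log\frac{|z-a|}{1-a}=\kappa g(a),\qquad\log\frac{|z-b|}{1-b}=\kappa g(b).
$$
If $\kappa\le0$, then $|z-b|\le1-b$ and $|z-a|\ge1-a$, which forces $z=1$. If $\kappa\ge1$, then $|z-a|\le1+a$ and $|z-b|\ge1+b$, which forces $z=-1$. Hence $0<\kappa<1$. The function
$$
\varphi(x):=\frac{|z-x|^2}{(1+x)^{2\kappa}(1-x)^{2-2\kappa}},\qquad-1<x<1,
$$
satisfies $\varphi(a)=\varphi(b)=1$, and $\varphi'(x)$ has the sign of
$$
(x-\operatorname{Re}z)(1-x^2)+(x+1-2\kappa)|z-x|^2.
$$
The cubic terms cancel, so this is a polynomial of degree at most 2. It is negative at $x=-1$ and positive at $x=1$. Therefore $\varphi$ first decreases and then increases, and we deduce that $\varphi\le1$ on $[a,b]$ and $\varphi\ge1$ elsewhere. Multiplying these inequalities over the zeros of $\beta$ and $\alpha$, we obtain
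$$
\Big|\frac{\beta(z)}{\alpha(z)}\Big|\le\Big|\frac{\beta(-1)}{\alpha(-1)}\Big|^{\kappa}\,\Big|\frac{\beta(1)}{\alpha(1)}\Big|^{1-\kappa}\le\max_{\sigma=\pm1}\Big|\frac{\beta(\sigma)}{\alpha(\sigma)}\Big|.
$$

It remains to bound the length of $\Gamma$. Since $\varphi(0)\le1$, it lies in the closed unit disc. A vertical line meets it at most twice, because $U(t+iy)$ increases strictly with $|y|$. For fixed $y\ne0$, the derivative of $U(t+iy)$ with respect to $t$ has a cubic numerator. By Rolle's theorem, the corresponding horizontal line meets $\Gamma$ at most four times. So the length is at most $\int_\Gamma|dt|+\int_\Gamma|dy|\le2\cdot2+4\cdot2<4\pi$.
\end{proof}

Lemma \ref{residue} suggests taking the nodes from the origin outwards, while keeping each Newton polynomial of comparable size at both ends of a symmetric interval. Let $\sigma_i:=1$ if $x_i\ge0$ and $\sigma_i:=-1$ otherwise, and put $Q:=2N$. Given $m\le n$ and $\rho>0$, we say that $x_0,\dots,x_m$ is \emph{balanced at radius $\rho$} if $|x_i|\le n\rho/N$ for $i\le m$ and
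\begin{itemize}
\item[(B1)] its nonnegative terms increase and its negative terms decrease;
\item[(B2)] $|\omega_k(\sigma_i\rho)|\le Q\,|\omega_k(-\sigma_i\rho)|$ whenever $k\le i\le m$.
\end{itemize}
Condition (B2) concerns the products
$$
\pi_k:=\Big|\frac{\omega_k(-\rho)}{\omega_k(\rho)}\Big|=\prod_{i<k}\frac{\rho+x_i}{\rho-x_i}.
$$
It requires $\pi_k\ge1/Q$ as long as a nonnegative node remains, and $\pi_k\le Q$ as long as a negative node remains.

The \emph{balanced ordering} of a set of nodes is defined as follows. Let $\rho:=(1+1/n)\max_i|x_i|$, and sort the nonnegative and the negative nodes into two lists by increasing modulus. For $k=0,\dots,n$, take as $x_k$ the next nonnegative node if $\pi_k\le1$ and the next negative node if $\pi_k>1$. When one list is exhausted, continue with the other. After sorting, this requires $O(n)$ operations.

We also say that the nodes are in \emph{central order} if $|x_0|\le\dots\le|x_n|$ and the signs $\sigma_i$ alternate up to some index and are constant from that index on. Such an order exists for equidistant nodes on any interval, for any set symmetric about the origin and for any set of nodes of one sign. For equidistant nodes it is the ordering by distance to a point, here the origin, whose conditioning is studied in \cite{CKPcentral}.

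\begin{proposition}\label{balanced}
(i) In the balanced ordering, $x_0,\dots,x_n$ is balanced at radius $(1+1/n)\max_i|x_i|$.

(ii) In central order, $x_0,\dots,x_m$ is balanced at every positive radius $\rho\ge(1+1/n)|x_m|$, for each $m\le n$.
\end{proposition}
\begin{proof}
Only (B2) has to be checked. A factor of $\pi_k$ lies in $[1,Q]$ if its node is nonnegative and in $[1/Q,1]$ otherwise.

(i) While a nonnegative node remains, a negative node is chosen only if $\pi_k>1$, and so the products stay at least $1/Q$. In the same way, they stay at most $Q$ while a negative node remains.

(ii) As long as the signs alternate, $\log\pi_k$ is an alternating sum of terms with nondecreasing moduli. Its modulus is at most that of its last term, and hence at most $\log Q$. Afterwards only one sign remains, and $\pi_k$ increases if this sign is positive and decreases if it is negative.
\end{proof}

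For $\rho=1$, we measure a block of nodes by
$$
\mu_{s,t}:=\min\{|\omega_{s,t}(-1)|,|\omega_{s,t}(1)|\}.
$$
Since $1\pm x_i\ge1/N$, enlarging a block by one of the nodes $x_0,\dots,x_m$ gives
\begin{equation}\label{onemore}
\mu_{j,k}\le N\mu_{j,k+1},\qquad\mu_{j,k}\le N\mu_{j-1,k}.
\end{equation}

\begin{proposition}\label{blocks}
Let $x_0,\dots,x_m$ be balanced at radius 1. Put $Q_0:=Q$ and $Q_j:=Q^2$ for $j\ge1$. If $0\le j\le k\le t\le m$, $j\le s\le t$ and $r\ge0$, then
\begin{align}
|\omega_{j,k}(x_t)|&\le|\omega_{j,k}(\sigma_t)|\le Q_j\,\mu_{j,k},\label{b1}\\
\mu_{0,k+1}&\le Q\,\mu_{0,j}\,\mu_{j,k+1},\label{b2}\\
\mu_{s,t+1}\,|d_{s,t}x^r|&\le2,\label{b3}\\
\mu_{s,t+1}\,|d_{s,t}(x^r\omega_{j,k})|&\le2Q_j\,\mu_{j,k}.\label{b4}
\end{align}
\end{proposition}
\begin{proof}
By (B1), $x_t$ lies between each earlier node and $\sigma_t$, which gives the first inequality in (\ref{b1}). The second follows from (B2) if $j=0$. If $x_j,\dots,x_{k-1}$ all have sign $\sigma_t$, then $|\omega_{j,k}(\sigma_t)|=\mu_{j,k}$. In the remaining case, (B2) gives both
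$$
|\omega_k(\sigma_t)|\le Q|\omega_k(-\sigma_t)|,\qquad|\omega_j(-\sigma_t)|\le Q|\omega_j(\sigma_t)|,
$$
and so $|\omega_{j,k}(\sigma_t)|\le Q^2|\omega_{j,k}(-\sigma_t)|$.

For (\ref{b2}), observe that $\mu_{j,k+1}=|\omega_{j,k+1}(\sigma_i)|$ for some $i$ with $j\le i\le k$. This is clear if both signs occur in the block, and otherwise the common sign gives the minimum. By (B2), $\mu_{0,k+1}\le|\omega_j(\sigma_i)|\,\mu_{j,k+1}\le Q\mu_{0,j}\mu_{j,k+1}$.

Finally, after cancelling common factors,
$$
\frac{x^r\omega_{j,k}}{\omega_{s,t+1}}=\frac\beta\alpha,\qquad\beta:=x^r\omega_{j,\min(s,k)},\quad\alpha:=\omega_{\max(s,k),t+1}.
$$
Every node of $\beta$ precedes every node of $\alpha$. Let $[a,b]$ be the smallest interval containing $0$ and the zeros of $\beta$. By (B1), the nonnegative zeros of $\alpha$ lie in $[b,1)$ and the negative ones lie in $(-1,a]$. By Lemma \ref{residue}, there is a zero $x_i$ of $\alpha$, with $k\le i\le t$, such that
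$$
|d_{s,t}(x^r\omega_{j,k})|\le2\,\frac{|\omega_{j,k}(\sigma_i)|}{|\omega_{s,t+1}(\sigma_i)|}\le2\,\frac{|\omega_{j,k}(\sigma_i)|}{\mu_{s,t+1}}.
$$
For $j=k$ this is (\ref{b3}), and in general (\ref{b4}) follows from (\ref{b1}).
\end{proof}

\section{Backward stability of the Bj\"orck--Pereyra algorithm}
\label{sec:5}
The computed table may be very far from the exact one, since $V$ can be arbitrarily ill-conditioned. For this reason we do not expand in powers of $u$. We start from the computed polynomial $\hat p:=\hat q_0=\sum_{k=0}^n\hat a_kx^k$ and bound the intermediate quantities in terms of it. The estimate at $x_m$ involves only the nodes $x_0,\dots,x_m$.

\begin{proposition}\label{row}
Suppose that $20N^5\gamma\le1$ and that $x_0,\dots,x_m$ is balanced at radius $\rho$. Then every run of (\ref{table}) and (\ref{horner}) satisfies
$$
|f_m-\hat p(x_m)|\le20N^5\gamma\sum_{k=0}^n|\hat a_k|\rho^k.
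$$
\end{proposition}
\begin{proof}
Dividing the nodes by $\rho$ transforms a run into a run with the same data, table entries $\rho^{t-s}\hat f_{s,t}$ and output $\rho^k\hat a_k$. So we may assume that $\rho=1$. Let $\tau:=N^5\gamma\le1/20$, and let $\|q\|$ be the sum of the moduli of the monomial coefficients of $q$. The local errors of (\ref{horner}) are the polynomials $e_k:=\hat q_k-(x-x_k)\hat q_{k+1}-\hat c_k$, and
\begin{equation}\label{ek}
\|e_k\|\le\gamma\big(|\hat c_k|+2\|\hat q_{k+1}\|\big),\qquad k\le m.
\end{equation}
By induction on $k$,
\begin{equation}\label{unroll}
\hat p=\sum_{j=0}^k(\hat c_j+e_j)\,\omega_j+\omega_{k+1}\hat q_{k+1}.
\end{equation}
We define the weighted errors of the two stages,
$$
E_1:=Q^2\sum_{1\le j\le k\le m}\mu_{j,k}|\varepsilon_{j,k}|,\qquad E_2:=Q\sum_{k=0}^m\mu_{0,k}\|e_k\|,
$$
and put $Y:=\|\hat p\|+E_2$. By (\ref{unroll}),
\begin{equation}\label{p0}
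p_0=\hat p-\sum_{k=0}^me_k\omega_k\quad\text{at }x_0,\dots,x_m.
\end{equation}
From (\ref{p0}), (\ref{values}) with $s=m$ and (\ref{b1}), we obtain
\begin{equation}\label{total}
|f_m-\hat p(x_m)|\le E_1+E_2.
\end{equation}

Let us first bound $E_2$. For $k\le m$, division of (\ref{unroll}) by $\omega_{k+1}$ gives
$$
\hat q_{k+1}+\sum_{j=0}^k\frac{\hat c_j}{\omega_{j,k+1}}=\frac{\hat p}{\omega_{k+1}}-\sum_{j=0}^k\frac{e_j}{\omega_{j,k+1}}.
$$
We expand both sides in Laurent series at infinity. On the left, the polynomial part is $\hat q_{k+1}$ and the coefficient of $x^{-1}$ is $\hat c_k$. The coefficients of $1/\omega_{j,k+1}$ are the numbers $d_{j,k}x^r$, $r\ge0$. So, by (\ref{b3}) and (\ref{b2}), every coefficient on the right has modulus at most
$$
\frac{2\|\hat p\|}{\mu_{0,k+1}}+\sum_{j=0}^k\frac{2\|e_j\|}{\mu_{j,k+1}}\le\frac{2Y}{\mu_{0,k+1}}.
$$
Since $\hat q_{k+1}$ has $n-k$ coefficients, (\ref{ek}) and (\ref{onemore}) imply
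$$
\mu_{0,k}\|e_k\|\le2N\gamma\,\big(1+2(n-k)\big)\,Y.
$$
The numbers $1+2(n-k)$, $0\le k\le n$, add up to $N^2$. As $N\ge2$, we conclude that
\begin{equation}\label{E2}
E_2\le4N^4\gamma Y\le2\tau Y,\qquad Y\le\frac{\|\hat p\|}{1-2\tau}\le\frac{10}9\|\hat p\|.
\end{equation}

Now we bound $E_1$. Let $Z:=\max_{s\le t\le m}\mu_{s,t+1}|\hat f_{s,t}|$. By (\ref{local}) and (\ref{onemore}), $\mu_{j,k}|\varepsilon_{j,k}|\le2N\gamma Z$ for $1\le j\le k\le m$. There are fewer than $N^2/2$ such pairs, and so
\begin{equation}\label{E1}
E_1\le Q^2N^3\gamma Z=4\tau Z.
\end{equation}
On the other hand, for $s\le t\le m$, formulae (\ref{entries}) and (\ref{p0}) give
$$
\hat f_{s,t}=d_{s,t}\hat p-\sum_{k=0}^td_{s,t}(e_k\omega_k)+\sum_{j=1}^s\sum_{k=j}^t\varepsilon_{j,k}\,d_{s,t}\omega_{j,k}.
$$
We expand $\hat p$ and $e_k$ in monomials, and apply (\ref{b3}) to the first term and (\ref{b4}) to the others. The result is
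$$
Z\le2\|\hat p\|+2E_2+2E_1\le2Y+8\tau Z,
$$
whence $Z\le10Y/3$. By (\ref{total}), (\ref{E2}) and (\ref{E1}),
$$
|f_m-\hat p(x_m)|\le\Big(\frac{40}3+2\Big)\frac{10}9\,\tau\|\hat p\|\le20\tau\|\hat p\|.
$$
\end{proof}

Propositions \ref{balanced} and \ref{row} lead to the main result.

\begin{theorem}\label{main}
Let $x_0,\dots,x_n$ be distinct real nodes and suppose that $20(n+1)^5\gamma\le1$. Let $\hat{\bf a}$ be the solution of $V{\bf a}={\bf f}$ computed by the Bj\"orck--Pereyra algorithm in the standard model.

(i) If the nodes are in the balanced ordering, then $(V+\Delta V)\hat{\bf a}={\bf f}$ with
$$
|(\Delta V)_{ik}|\le55(n+1)^5\gamma\,\max_j|x_j^k|,\qquad0\le i,k\le n.
$$

(ii) If the nodes are in central order, then $(V+\Delta V)\hat{\bf a}={\bf f}$ with
$$
|\Delta V|\le55(n+1)^5\gamma\,|V|.
$$

In both cases, the computed solution of $V^T{\bf w}={\bf b}$ satisfies $(V+\Delta V)^T\hat{\bf w}={\bf b}$ for a matrix $\Delta V$ with the same bound.
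\end{theorem}
\begin{proof}
Let $\hat F$ be the matrix of a run. Put $r_i:=\max_j|x_j|$ in case (i) and $r_i:=|x_i|$ in case (ii). An initial part of a balanced sequence is balanced. So, by Proposition \ref{balanced}, we can apply Proposition \ref{row} with $m=i$ and $\rho=(1+1/n)r_i$, letting $\rho\to0$ if $r_i=0$. Since $20(1+1/n)^n<55$, we have
$$
|({\bf f}-V\hat F{\bf f})_i|\le55N^5\gamma\sum_{k=0}^n|(\hat F{\bf f})_k|\,r_i^k
$$
for every $i$ and every vector ${\bf f}$. In particular, $\hat F{\bf f}=0$ implies ${\bf f}=0$, so $\hat F$ is nonsingular. Let $\Delta V:=\hat F^{-1}-V$. Choosing ${\bf f}$ such that $\hat F{\bf f}$ is the $k$-th unit vector, we obtain $|(\Delta V)_{ik}|\le55N^5\gamma\,r_i^k$. The last assertion follows from Remark \ref{transposed}.
\end{proof}

Part (i) applies to every set of distinct real nodes. It is a columnwise bound, like the one for Householder QR factorization, which needs $O(n^3)$ operations. Part (ii) carries componentwise stability beyond totally positive matrices. It covers Chebyshev and Gauss--Legendre nodes on $[-1,1]$, and equidistant nodes on an interval of any length and position. Through the transposed system, it also covers the computation of the weights of finite difference and quadrature formulae on these nodes.

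The balanced ordering begins near the origin and the Leja ordering begins at the extreme nodes. The latter cannot be used in Theorem \ref{main}.

\begin{proposition}\label{leja}
For each $n\ge2$ there are nodes in $[-1,1]$ in Leja order, data ${\bf f}$ and a run with a single rounding error such that every matrix $\Delta V$ with $(V+\Delta V)\hat{\bf a}={\bf f}$ has an entry of modulus at least $(3/2)^{n-1}u/(1+u)$.
\end{proposition}
\begin{proof}
We take $-1$, $-1+h$ and $n-1$ fixed points of $[3/4,1)$, with $0<h\le1/4$. Then $x_0=-1$ and $|\omega_k(-1+h)|\le2^nh$ for $k\ge1$. So, if $h$ is small enough, the Leja ordering has $x_n=-1+h$. Let
$$
f_i:=x_i^{n-1}\quad(i<n),\qquad f_n:=x_n^{n-1}-\frac u{1+u}\,\omega_{1,n}(x_n),
$$
so that $d_{1,n}f=1/(1+u)$. Suppose that the only rounding error is a factor $1+u$ in $\hat f_{1,n}$. Then $\hat f_{1,n}=1=\hat f_{0,n-1}$, so that $\hat c_n=0$ and $\hat p=x^{n-1}$. Therefore
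$$
|(\Delta V)_{n,n-1}|=|f_n-x_n^{n-1}|=\frac u{1+u}\prod_{i=1}^{n-1}|x_n-x_i|\ge\frac u{1+u}\Big(\frac32\Big)^{n-1}.
$$
\end{proof}

We do not claim that the powers of $n$ in Theorems \ref{upper} and \ref{main} are optimal. The proof of Theorem \ref{main} uses that the nodes are real and that the basis is the monomial one. We do not know whether some ordering gives a bound independent of the nodes for complex nodes or for the Chebyshev basis.

\end{document}
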